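# Deterministic Discrete Gradient Bundle Method with Nearly Linear Cost in the Dimension for DC Functions with Separately Evaluated Components

Claude

*Autonomous unpublished manuscript*

*Abstract:* The convergence theorem of Karmitsa and Bagirov for the limited memory discrete gradient bundle method gives no bound on the number of function evaluations. We obtain one by changing the discrete gradient and the line search. Let $f=g-h$ be $L$-Lipschitz with initial gap $\Delta$, where $g$ and $h$ are convex or weakly convex and their exact values are available separately. For $\varepsilon\le L$ and $\delta\varepsilon\le\Delta$, our deterministic method finds a Goldstein $(\delta,\varepsilon)$-stationary point with $O(n\Delta L^2\delta^{-1}\varepsilon^{-3})$ evaluations up to one logarithmic factor, and it stores $O(n)$ real numbers. The constants of $g$ and $h$ enter only the logarithm. In high dimension and in a stated range of the parameters, the bound is optimal among deterministic methods up to a factor $O(\log n)$. If only the difference $f$ can be evaluated, every deterministic method needs exponentially many evaluations in the worst case, even for convex $1$-Lipschitz components.

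*Keywords:* Nonsmooth optimization, derivative free optimization, DC functions, bundle methods, discrete gradient, oracle complexity.

## 1 Introduction

We study the number of function evaluations that a deterministic method needs for the problem

$$\begin{cases}\text{minimize} & f(x)=g(x)-h(x)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{P}$$

where $g,h:\mathbb R^n\to\mathbb R$ are locally Lipschitz continuous (LLC). One *evaluation* returns the exact values of $g$ and $h$ at one point. No derivatives are available.

The main case is that of convex $g$ and $h$, in which $f$ is called a *DC function*. Objectives in clustering, piecewise linear regression and ReLU networks have explicit decompositions of this kind. We also allow weakly convex components. In particular, a maximum of smooth functions is covered with $h=0$, and a minimum of smooth functions with $g=0$. In these two cases only values of $f$ are used.

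The discrete gradient method (DGM) [2] builds a bundle from function values, and Kiwiel [15] strengthened its convergence theory. Karmitsa and Bagirov [14] combined it with the limited memory bundle method [11] to obtain the limited memory discrete gradient bundle method (LDGBM). Their main theorem [14, Theorem 3.6] states that all accumulation points are stationary if $f$ is semismooth and the initial level set is bounded. It does not say how much work a given accuracy requires.

Quantitative results are usually stated for Goldstein's $(\delta,\varepsilon)$-stationarity [9, 27]. Randomized methods reach it with polynomially many gradients [7, 27] or function values [19, 21]. On general Lipschitz functions, deterministic methods need a number of calls that is exponential in $n$ [8, 18]. Deterministic polynomial bounds are known for smooth functions with a gradient oracle [13], and for DC functions with a directional subgradient oracle. The latter result, due to Kong and Lewis [16], is the closest to ours. We know of no earlier polynomial bound for a deterministic derivative free method on DC functions.

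In this paper we prove such a bound for a modification of LDGBM. Table 1 compares it with earlier bounds. There $L$ is a Lipschitz constant of $f$, $\Lambda$ is one of $g$ and $h$, and $\Delta$ bounds the initial gap.

Table 1: Orders of the number of oracle calls, with $T=\Delta/(\delta\varepsilon)$, $\Delta\ge\delta L$ and small $\varepsilon/L$

| Result | Class | Oracle | Deterministic | Calls |
|---|---|---|---|---|
| [8] | Lipschitz | values of $f$ | yes | $T(1+4L/\varepsilon)^n$ |
| [19] | Lipschitz | values of $f$ | no | $Tn(L/\varepsilon)^2$ |
| [16] | DC | values and directional subgradients of $f$ | yes | $T(L/\varepsilon)^2\Lambda/\varepsilon$ |
| Theorem 3.6 | DC | values of $g,h$ | yes | $Tn(L/\varepsilon)^2\log(n\Lambda/\varepsilon)$ |
| Theorem 3.7 (full bundle) | DC | values of $g,h$ | yes | $Tn^2\log(L/\varepsilon)\log(n\Lambda/\varepsilon)$ |

Thus the randomized bound of [19] is attained, up to a logarithm, without randomness. The logarithmic dependence on $\Lambda$ matters because the components of a decomposition are often much steeper than their difference. The new ingredient is a bisection in which the two components are evaluated at slightly shifted points. The count of serious and null steps follows the pattern of [7, 16, 27].

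We also prove two lower bounds. The first shows that separate evaluation cannot be dropped: with values of $f$ alone, a deterministic method needs $e^{\Omega(n)}$ evaluations on DC functions, even if $L=\Lambda=\Delta=1$. This applies to the original LDGBM. The second shows that Theorem 3.6 is optimal among deterministic methods up to a factor $O(\log n)$, when $n$ is large, $\Lambda/L$ is a suitable power of $L/\varepsilon$, and $\Delta$ lies between a multiple of $\delta\varepsilon$ and $\delta L^2/\varepsilon$.

Section 2 collects the definitions and recalls LDGBM. Section 3 presents the method, its convergence and its complexity. The lower bounds are proved in Section 4, and Section 5 gives the conclusions.

## 2 Background

We first fix the notation and then describe the parts of LDGBM that are relevant here.

### 2.1 Preliminaries

The norm $\|\cdot\|$ is Euclidean, $B(x;r)$ and $\bar B(x;r)$ are the open and closed balls, and $e_1,\dots,e_n$ are the coordinate vectors. For a function $F$, a unit vector $d$ and $\tau>0$, put

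$$F^+_\tau(y;d)=\frac{F(y+\tau d)-F(y)}{\tau},\qquad F^-_\tau(y;d)=\frac{F(y)-F(y-\tau d)}{\tau}.$$

We use the following facts about the Clarke subdifferential $\partial f$ [6]. It is upper semicontinuous. Its values are nonempty, compact, convex and bounded by the local Lipschitz constant. Moreover,

$$\partial f(y)\subset\partial g(y)-\partial h(y).\tag{1}$$

A point $x$ is *stationary* if $0\in\partial f(x)$.

**Definition 2.1.** Let $\partial^G_\delta f(x)=\operatorname{conv}\bigcup_{y\in\bar B(x;\delta)}\partial f(y)$. The point $x$ is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial^G_\delta f(x))\le\varepsilon$.

A function $F$ is *$\rho$-weakly convex* if $F+\frac\rho2\|\cdot\|^2$ is convex. It is *lower-$C^1$* if locally $F(x)=\max_{s\in S}\phi(x,s)$, where $S$ is compact and $\phi$ and $\nabla_x\phi$ are jointly continuous.

**Definition 2.2.** Let $g$ and $h$ be $\Lambda$-Lipschitz on an open set $\Omega$. The *convexity defect* $\omega(t)$ is the least nonnegative number such that

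$$F(y')\ge F(y)+\xi^T(y'-y)-\omega(t)\|y'-y\|\tag{2}$$

for $F\in\{g,h\}$, all $y,y'\in\Omega$ with $\|y'-y\|\le t$, and all $\xi\in\partial F(y)$.

The function $\omega$ is nondecreasing and at most $2\Lambda$. If $g$ and $h$ are $\rho$-weakly convex, then $\omega(t)\le\rho t/2$.

**Proposition 2.3.** *If $g$ and $h$ are lower-$C^1$ and $\Omega$ is bounded, then $\omega(t)\to0$ as $t\to0$.*

*Proof.* By Spingarn's theorem [24], the subdifferential of a lower-$C^1$ function $F$ is strictly submonotone. That is, for every $\beta>0$ each point has a neighborhood in which

$$(\xi''-\xi)^T(y''-y)\ge-\beta\|y''-y\|\quad\text{for }\xi\in\partial F(y),\ \xi''\in\partial F(y'').$$

By compactness there is $t>0$ such that this holds whenever $y\in\Omega$ and $\|y''-y\|\le t$. Lebourg's mean value theorem [6] gives $F(y')-F(y)=(\xi'')^T(y'-y)$ for a subgradient $\xi''$ at a point strictly between $y$ and $y'$. Hence $\omega(t)\le\beta$ for small $t$. □

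### 2.2 Limited Memory Discrete Gradient Bundle Method

The discrete gradient of [2, 14] at $x$ in a unit direction $d$ is computed by moving to $x+\zeta d$ and then along the coordinate axes, with prescribed, geometrically decreasing steps. The difference quotients along this path give $n-1$ coordinates of a vector $v$. The remaining coordinate is chosen so that

$$\zeta v^Td=f(x+\zeta d)-f(x).\tag{3}$$

LDGBM keeps an aggregate $\tilde v$ of such vectors and searches along $-D\tilde v$, where $D$ is a limited memory quasi-Newton matrix. If the decrease is sufficient, it takes a *serious step* and discards the aggregate. Otherwise it takes a *null step*, in which the aggregate is replaced by a convex combination of three vectors. An outer iteration reduces the tolerances.

The obstacle to a complexity bound is that the prescribed path may cross kinks of $f$. In that case $v$ need not be close to $\partial^G_\delta f(x)$.

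## 3 Method

We keep the aggregation and the two loops of LDGBM, but choose the path adaptively. Nested scales also appear in lexicographic differentiation [23] and in the DC stationarity test of [12]. For convex functions, a randomized way to obtain approximate subgradients from values is given in [20].

Fix an integer $p\ge1$ and let $\alpha=2^{-p}$. The *shifted bisection* $\operatorname{Shift}(F_1,F_2,y,d,\ell)$ takes two functions, a point, a unit vector and a length $\ell>0$. It sets $\tau=\alpha\ell$ and considers

$$\varphi(i)=F_1(y+i\tau d)-F_2(y+(i+1)\tau d),\qquad i=0,\dots,2^p.$$

It halves the interval $[0,2^p]$ exactly $p$ times, each time keeping the half on which the increment of $\varphi$ is larger (the left half in a tie). If the final interval is $[i-1,i]$, it returns $y+i\tau d$.

**Definition 3.1.** Let $x\in\mathbb R^n$, $\|d\|=1$ and $\zeta>0$. Put $\tau_j=\alpha^{2j+1}\zeta$ and

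$$y_0=\operatorname{Shift}(g,h,x,d,\zeta),\qquad y_j=\operatorname{Shift}(g+h,\,g+h,\,y_{j-1},\,e_j,\,\alpha^{2j}\zeta),\quad j=1,\dots,n.$$

Let $u$ be the vector with coordinates $u_j=f^+_{\tau_j}(y_j;e_j)$. The *adaptive discrete gradient* is

$$\Gamma(x,d,\zeta,p)=u+\max\{0,\ f^+_\zeta(x;d)-u^Td\}\,d.$$

Thus $\Gamma$ is the projection of $u$ onto the half-space $\{v\mid v^Td\ge f_\zeta^+(x;d)\}$, and (3) is replaced by

$$\zeta\,\Gamma(x,d,\zeta,p)^Td\ge f(x+\zeta d)-f(x).\tag{4}$$

Each bisection uses $p+2$ values of $\varphi$. Hence $\Gamma$ costs at most $(n+1)(2p+6)$ evaluations and $O(n)$ storage.

Fix $\kappa\ge1$. A symmetric matrix is *admissible* if its eigenvalues lie in $[1,\kappa]$. Given positive sequences $\zeta_k,\sigma_k$ and positive integers $p_k$, the adaptive method (ALDGBM) is as follows.

```
Program ALDGBM
  Initialize x_1 and a unit vector d;
  For k = 1, 2, ...                                   (Outer iteration)
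    Set x = x_k;
    Optional sampling step: if f(q_k) < f(x), set x = q_k;
    Restart
      Set v_0 = ṽ = Γ(x, d, ζ_k, p_k) and choose an admissible D;
    While ‖ṽ‖ > σ_k                                   (Inner iteration)
      Set d = −Dṽ/‖Dṽ‖;
      If f(x + ζ_k d) − f(x) ≤ ζ_k ṽ^T d / 2 then
        Serious step
          Set x = x + ζ_k d and go to Restart;
      Else
        Null step
          Compute v = Γ(x, d, ζ_k, p_k);
          Replace ṽ by the minimizer of z^T D z on conv{v_0, v, ṽ};
          Replace D by an admissible D' with ṽ^T D' ṽ ≤ ṽ^T D ṽ;
      End If
    End While
    Set x_{k+1} = x;
  End For
End ALDGBM
```

The choice $D=I$ is always allowed, and then $\kappa=1$ and $O(n)$ numbers are stored. One may also use the L-BFGS and L-SR1 updates of [14], skipping any update that violates the stated conditions. The points $q_k$ form a prescribed sequence. The sampling step is used only in Theorem 3.5(b).

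### 3.1 Convergence Proof

Let $\bar\zeta$ bound the values $\zeta_k$ that are used, and put

$$\Omega=\{x\mid f(x)\le f(x_1)\}+B(0;2\bar\zeta).$$

Throughout Section 3 we assume that $f$ is $L$-Lipschitz on $\Omega$, that $g$ and $h$ are $\Lambda$-Lipschitz on $\Omega$, and that $f(x_1)-\inf f\le\Delta$. We may take $L\le2\Lambda$. Such constants exist whenever the level set is bounded. Since $f(x)$ never increases, $B(x;2\zeta_k)\subset\Omega$ at every current point $x$.

**Lemma 3.2.** *Let $\tau=\alpha\ell$, and let $F_2$ be $\Lambda_2$-Lipschitz on the segment from $y$ to $y+(\ell+\tau)d$. Then $y'=\operatorname{Shift}(F_1,F_2,y,d,\ell)$ satisfies $\|y'-y\|\le\ell$ and*

$$(F_1)^-_\tau(y';d)-(F_2)^+_\tau(y';d)\ge(F_1-F_2)^+_\ell(y;d)-2\Lambda_2\alpha.$$

*Proof.* The left side equals $(\varphi(i)-\varphi(i-1))/\tau$. Each halving keeps an increment that is at least half of the previous one. The left side is therefore at least $(\varphi(2^p)-\varphi(0))/\ell$. Finally, $\varphi(0)$ and $\varphi(2^p)$ differ by at most $\Lambda_2\tau$ from the values of $F_1-F_2$ at $y$ and $y+\ell d$, respectively. □

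The next lemma is the key step. Together with (4), it is a constructive form of the mean value inequality.

**Lemma 3.3.** *Suppose that $B(x;2\zeta)\subset\Omega$. Then $y_n\in B(x;2\zeta)$, and every $\xi\in\partial f(y_n)$ satisfies*

$$\|\Gamma(x,d,\zeta,p)-\xi\|\le\eta(\zeta,p):=6\sqrt n\,\bigl(5\Lambda2^{-p}+\omega(2^{-p}\zeta)\bigr).$$

*Proof.* Write $\omega=\omega(\alpha\zeta)$, $d_0=d$, and $d_j=e_j$ for $j\ge1$. Since $\alpha\le1/2$,

$$\|y_j-x\|\le\tfrac43\zeta,\qquad\|y_n-y_j\|\le\sum_{i>j}\alpha^{2i}\zeta\le2\alpha\tau_j,\qquad\tau_j\le\tfrac12\zeta.$$

All points used in Definition 3.1 and below lie within $\frac43\zeta+\frac12\zeta<2\zeta$ of $x$.

By (1), $\xi=\xi^g-\xi^h$ with $\xi^g\in\partial g(y_n)$ and $\xi^h\in\partial h(y_n)$. Let $F\in\{g,h\}$. Applying (2) to the points $y_n$ and $y_n\pm\tau_jd_j$ gives

$$F^-_{\tau_j}(y_n;d_j)-\omega\le(\xi^F)^Td_j\le F^+_{\tau_j}(y_n;d_j)+\omega.$$

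Moving the base point from $y_n$ to $y_j$ changes each quotient by at most $2\Lambda\|y_n-y_j\|/\tau_j\le4\Lambda\alpha$. With $\beta=4\Lambda\alpha+\omega$ we obtain

$$F^-_{\tau_j}(y_j;d_j)-\beta\le(\xi^F)^Td_j\le F^+_{\tau_j}(y_j;d_j)+\beta,\qquad j=0,\dots,n.\tag{5}$$

For $j=0$, use the lower estimate for $g$, the upper estimate for $h$, and Lemma 3.2. This yields

$$\xi^Td\ge f^+_\zeta(x;d)-2\Lambda\alpha-2\beta.\tag{6}$$

For $j\ge1$, put

$$a=g^+_{\tau_j}(y_j;e_j)+\beta-\xi^g_j,\qquad b=h^+_{\tau_j}(y_j;e_j)+\beta-\xi^h_j.$$

Then $u_j-\xi_j=a-b$, and $a,b\ge0$ by (5). The lower estimates in (5) and Lemma 3.2 with $F_1=F_2=g+h$ give

$$|u_j-\xi_j|\le a+b\le(g+h)^+_{\tau_j}(y_j;e_j)-(g+h)^-_{\tau_j}(y_j;e_j)+4\beta\le4\Lambda\alpha+4\beta.$$

Hence $\|u-\xi\|\le4\sqrt n(5\Lambda\alpha+\omega)$. By (6), the distance from $\xi$ to the half-space that defines $\Gamma$ is at most $2(5\Lambda\alpha+\omega)$. The projection is nonexpansive, so $\|\Gamma-\xi\|$ is at most the sum of these two bounds. □

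**Theorem 3.4.** *Let $\eta_k=\eta(\zeta_k,p_k)$ and $G=L+\eta_k$. The $k$th outer iteration terminates after computing at most*

$$\Bigl(1+\frac{2\sqrt\kappa\,\Delta}{\zeta_k\sigma_k}\Bigr)\Bigl(2+\frac{16\kappa G^2}{\sigma_k^2}\Bigr)$$

*discrete gradients, and $x_{k+1}$ is $(2\zeta_k,\sigma_k+\eta_k)$-stationary.*

*Proof.* We omit the index $k$. By Lemma 3.3, every discrete gradient computed at $x$ belongs to the convex set $\partial^G_{2\zeta}f(x)+\bar B(0;\eta)$. So does $\tilde v$, because it is reset whenever $x$ changes. All these vectors thus have norm at most $G$, and termination implies the stated stationarity.

Let $w=\tilde v^TD\tilde v$. Inside the loop, $\sigma^2<w\le\kappa G^2$ and $\|D\tilde v\|^2\le\kappa w$. Therefore $\tilde v^Td=-w/\|D\tilde v\|\le-\sigma/\sqrt\kappa$. A serious step lowers $f$ by at least $\zeta\sigma/(2\sqrt\kappa)$, so there are at most $1+2\sqrt\kappa\Delta/(\zeta\sigma)$ restarts.

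At a null step, (4) and the failed descent test give $v^Td>\tilde v^Td/2$, that is, $v^TD\tilde v<w/2$. For $\lambda\in[0,1]$ the next value $w^+$ of $w$ satisfies

$$w^+\le(\tilde v+\lambda(v-\tilde v))^TD(\tilde v+\lambda(v-\tilde v))\le w-\lambda w+4\kappa G^2\lambda^2.$$

The choice $\lambda=w/(8\kappa G^2)$ gives $w^+\le w-w^2/(16\kappa G^2)$. Thus either $w^+=0$ or $1/w^+\ge1/w+1/(16\kappa G^2)$. Since $1/w<\sigma^{-2}$ inside the loop, at most $1+16\kappa G^2/\sigma^2$ null steps follow each restart. The restart itself uses one more discrete gradient. □

**Theorem 3.5.** *Let $g$ and $h$ be LLC, let the level set $\{x\mid f(x)\le f(x_1)\}$ be bounded, and let $\zeta_k\to0$, $\sigma_k\to0$ and $p_k\to\infty$. Then every accumulation point of $\{x_k\}$ is stationary in each of the following cases:*

*(a) $g$ and $h$ are lower-$C^1$;*

*(b) the sampling step is used with a sequence $\{q_k\}$ that is dense in $\mathbb R^n$.*

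*Proof.* By Theorem 3.4 the sequence is well defined. Let $\bar x$ be an accumulation point.

(a) Proposition 2.3 gives $\eta_k\to0$. Let $\beta>0$. By upper semicontinuity and convexity, $\partial^G_{2\zeta_k}f(x_{k+1})\subset\partial f(\bar x)+\bar B(0;\beta)$ for infinitely many $k$. Theorem 3.4 then gives $\operatorname{dist}(0,\partial f(\bar x))\le\beta$, and $\beta$ is arbitrary.

(b) By monotonicity, $f(\bar x)\le f(x_{k+1})\le f(q_k)$ for every $k$. Density and continuity show that $\bar x$ minimizes $f$. □

With $g=f$ and $h=0$, case (b) gives the conclusion of [14, Theorem 3.6] for every LLC function, at the price of one extra evaluation per outer iteration. This is the classical dense sampling argument [25] (see also [4]), and we claim no novelty or rate for it. Our improvement is the following quantitative theory.

### 3.2 Complexity

**Theorem 3.6.** *Let $g$ and $h$ be $\rho$-weakly convex, with $\rho=0$ in the convex case. Let $\delta>0$ and $0<\varepsilon\le L$. Choose*

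$$\zeta_1=\frac\delta2,\qquad\sigma_1=\frac\varepsilon2,\qquad p_1=p\ge\log_2\frac{60\sqrt n\,(\Lambda+\rho\delta)}{\varepsilon}.$$

*Then the first outer iteration of* ALDGBM *returns a $(\delta,\varepsilon)$-stationary point after at most*

$$(n+1)(2p+7)\Bigl(1+\frac{8\sqrt\kappa\,\Delta}{\delta\varepsilon}\Bigr)\Bigl(2+\frac{256\kappa L^2}{\varepsilon^2}\Bigr)$$

*evaluations. For fixed $\kappa$, the least such $p$, and $\Delta\ge\delta\varepsilon$, this is*

$$O\Bigl(\frac{n\Delta L^2}{\delta\varepsilon^3}\,\log\frac{4n(\Lambda+\rho\delta)}{\varepsilon}\Bigr).$$

*Proof.* Since $\omega(t)\le\rho t/2$, we have $\eta_1\le30\sqrt n\,2^{-p}(\Lambda+\rho\delta)\le\varepsilon/2$. Hence $G\le2L$ and $\sigma_1+\eta_1\le\varepsilon$. Each discrete gradient is followed by at most one descent test, and together they cost at most $(n+1)(2p+7)$ evaluations. Now apply Theorem 3.4. □

**Remark 3.1.** The method needs neither $L$ nor $\Delta$. If $\Lambda$ and $\rho$ are also unknown, take $\zeta_k=\sigma_k=2^{-k}$ and $p_k=2k+\lceil\log_2n\rceil$. Once $2^k\ge30(\Lambda+\rho)$ and $2^{1-k}\le L$, the explicit bound of Theorem 3.6 applies to the $k$th outer iteration, with $p=p_k$ and $\delta=\varepsilon=2^{1-k}$.

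**Remark 3.2.** Suppose that $f$ is computed from affine functions by linear combinations and maxima, as in a ReLU network. Convex components can be carried through the computation, using

$$\max\{g_1-h_1,\,g_2-h_2\}=\max\{g_1+h_2,\,g_2+h_1\}-(h_1+h_2).$$

If the sum of the absolute weights in each combination is bounded, $\Lambda$ grows at most exponentially with the depth. The factor $p$ then grows at most linearly.

**Remark 3.3.** If one arbitrary subgradient of $f$ is available at each point, one can skip $y_1,\dots,y_n$ and take $u\in\partial f(y_0)$. The proof of (6), applied at $y_0$, gives $\|\Gamma-u\|\le2\Lambda\alpha+2\omega(\alpha\zeta)$. For DC functions and $\Delta\ge\delta\varepsilon$, this yields a deterministic bound of $O(\Delta L^2\delta^{-1}\varepsilon^{-3})$ subgradients, each accompanied by $O(\log(4\Lambda/\varepsilon))$ evaluations. Access to the component values thus replaces the factor $\Lambda/\varepsilon$ of [16] by its logarithm.

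When $n$ is small compared with $(L/\varepsilon)^2$, it pays to store the whole bundle. We use the cutting plane idea of Davis et al. [7], whose method is randomized and uses gradients. Only evaluations are counted, and not the cost of computing centroids.

**Theorem 3.7.** *Under the assumptions of Theorem 3.6, a deterministic method finds a $(\delta,\varepsilon)$-stationary point with at most*

$$(n+1)(2p+7)\Bigl(1+\frac{8\Delta}{\delta\varepsilon}\Bigr)\Bigl(2+3n\ln\frac{16L}{\varepsilon}\Bigr)$$

*evaluations.*

*Proof.* Put $\zeta=\delta/2$ and $\sigma=\varepsilon/2$. At each new point $x$, start with $V=\emptyset$ and $C=\bar B(0;1)$, and repeat the following steps.

1. Let $c$ be the centroid of $C$, and choose a unit vector $d$ with $c=\|c\|d$.
2. If $f(x+\zeta d)-f(x)\le-\zeta\sigma/2$, move to $x+\zeta d$ and restart.
3. Otherwise add $v=\Gamma(x,d,\zeta,p)$ to $V$. Stop if $\operatorname{dist}(0,\operatorname{conv}V)\le\sigma$.
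4. Replace $C$ by $\{z\in C\mid v^Tz\le v^Tc\}$.

There are at most $8\Delta/(\delta\varepsilon)$ moves. By Lemma 3.3, the elements of $V$ have norm at most $2L$, and the final point is $(\delta,\varepsilon)$-stationary. By (4), every cut satisfies $v^Tc\ge-\sigma/2$.

Suppose that $s\ge1$ cuts have been made at $x$. The stopping test has failed, so some unit vector $z^*$ satisfies $v^Tz^*<-\sigma$ for all these $v$. Put $\lambda=\sigma/(8L)$. Every $z\in\bar B((1-\lambda)z^*;\lambda)$ satisfies $\|z\|\le1$ and $v^Tz\le-(1-\lambda)\sigma+2L\lambda\le-\sigma/2$. This ball is therefore contained in $C$.

By Grünbaum's theorem [10], a cut through the centroid keeps at most the fraction $1-1/e$ of the volume. Hence $\lambda^n\le(1-1/e)^s$, which gives $s\le3n\ln(16L/\varepsilon)$. At most $s+1$ passes are made at $x$, and each costs at most $(n+1)(2p+7)$ evaluations. □

## 4 Lower Bounds

In this section a *method* is any deterministic rule that starts at $0$, chooses each evaluation point from the earlier answers, and finally returns a point. Its memory and internal computations are unrestricted.

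### 4.1 Values of the Difference Only

The exponential bounds of [8, 18] hold for oracles that reveal all local information. By [16], no such bound is possible for those oracles on DC functions with bounded $\Lambda$. We show that function values behave differently. The first step of the proof is the standard construction of a power diagram with prescribed cell masses [1].

**Lemma 4.1.** *Let $X\subset\mathbb R^n$ have $N$ elements, where $1\le N<\frac12e^{n/128}$. There are a unit vector $u$ and convex $\frac12$-Lipschitz functions $F_+,F_-$ that agree on $X$ and satisfy $\pm u^T\xi\ge1/6$ for every subgradient $\xi$ of $F_\pm$.*

*Proof.* Let $a$ be a standard Gaussian vector in $\mathbb R^n$. For $c\in\mathbb R^X$ put

$$\Psi(c)=\mathbb E\max_{x\in X}(a^Tx-c_x)+\frac1N\sum_{x\in X}c_x.$$

This function is continuous and is unchanged when a constant is added to all $c_x$. If $\min_xc_x=0$, then $\Psi(c)\ge N^{-1}\max_xc_x$. Hence $\Psi$ has a minimizer $c$. Define

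$$C_x=\{b\in\mathbb R^n\mid c_x+b^T(x'-x)\le c_{x'}\text{ for all }x'\in X\}.$$

The maximum in $\Psi$ is attained at $x$ exactly when $a\in C_x$, and ties have probability zero. Thus $\partial\Psi/\partial c_x=1/N-\mathbb P(a\in C_x)$, and so $\mathbb P(a\in C_x)=1/N$.

We use the Gaussian inequality $\mathbb E\exp(\operatorname{dist}(a,C)^2/4)\le1/\mathbb P(a\in C)$, valid for closed sets $C$ [22]. By Markov's inequality and a union bound, the probability that $\operatorname{dist}(\pm a,C_x)>\sqrt n/4$ for some sign and some $x$ is at most $2N^2e^{-n/64}<1/2$. The hypothesis forces $n>88$, so Chebyshev's inequality gives $\mathbb P(\|a\|^2<n/4)\le32/(9n)<1/2$.

We can therefore fix $a\ne0$ and $b_x^\pm\in C_x$ with $\|b_x^\pm\mp a\|\le\|a\|/2$ for all $x$. Put $u=a/\|a\|$ and

$$F_\pm(y)=\frac1{3\|a\|}\max_{x\in X}\bigl(c_x+(b_x^\pm)^T(y-x)\bigr).$$

By the definition of the cells, both functions equal $c_x/(3\|a\|)$ at each $x\in X$. Every slope $\xi$ of $F_\pm$ satisfies $\|\xi\|\le1/2$ and $\pm u^T\xi\ge1/6$, and so does every convex combination of slopes. □

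**Theorem 4.2.** *Consider a method that uses only values of $f$ and makes fewer than $\frac12e^{n/128}-2$ calls. There are convex $1$-Lipschitz functions $g,h$ for which $f=g-h$ is $1$-Lipschitz, has bounded level sets and satisfies $f(0)-\inf f\le1$, but the output is not $(\delta,\varepsilon)$-stationary for any $\delta<1$ and $\varepsilon<1/3$.*

*Proof.* Answer every call by $0$. Let $X$ consist of the origin, the evaluation points and the output $\hat x$, and apply Lemma 4.1. Let $r(y)=\max\{\|y\|/2-R,-1\}$, with $R$ so large that $r=-1$ on $X+\bar B(0;1)$. Put

$$g=\max\{F_+,\,F_-+r\},\qquad h=F_-.$$

Then $f=\max\{F_+-F_-,\,r\}$ has the listed properties and vanishes on $X$. The method therefore returns $\hat x$ on $f$. On $B(\hat x;1)$ we have $f=F_+-F_-$. By (1), every subgradient there satisfies $u^T\xi\ge1/3$, and so does every convex combination. □

### 4.2 Values of Both Components

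Lower bounds with the factor $\delta^{-1}\varepsilon^{-3}$ are known in other oracle models [17, 26]. Here we need an instance whose convex components reveal nothing more than $f$ does. The use of a chain function, a hidden rotation and a radial contraction follows the approach of Carmon et al. [5].

**Lemma 4.3.** *Let $m$ be a positive multiple of $4$, let $1\le K\le m$, and put $\gamma=1/(10m^{3/2})$. Divide the coordinates of $\mathbb R^{Km}$ into $K$ blocks of size $m$. There is a $C^1$ function $F:\mathbb R^{Km}\to[0,\infty)$ with the following properties.*

*(i) $F$ is $1$-Lipschitz, $\nabla F$ is $20m^{5/2}$-Lipschitz, $F(0)\le13K/\sqrt m$, and $|F(z)-\nabla F(z)^Tz|\le31\sqrt m$ for all $z$.*

*(ii) Suppose that at least $3m/4$ coordinates in the last block of $z$ have absolute value at most $\gamma$. Then some unit vector $d$ satisfies $\nabla F(z')^Td\le-1/(4\sqrt m)$ for all $z'\in\bar B(z;1/4)$.*

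*(iii) Let $J$ consist of all coordinates of the blocks after block $i$ and at least $3m/4$ coordinates of block $i$. Let $\bar z$ vanish on $J$. On the cube $\|z-\bar z\|_\infty\le\gamma/2$, the function $F$ is independent of the coordinates in $J$, with at most one exception, which lies in block $i$.*

*Proof.* For block $i$ put $t^i_j=\sqrt m\,z^i_j+j/(2m)$, $j=1,\dots,m$, and sort these numbers as $t^i_{(1)}\le\dots\le t^i_{(m)}$. Define a trimmed mean, a median and a clipped median by

$$A_i=\frac2m\sum_{r=m/4+1}^{3m/4}t^i_{(r)},\qquad M_i=t^i_{(m/2)},\qquad Q_i=\min\{A_i+1,\max\{A_i-1,M_i\}\}.$$

Sorting is nonexpansive. Hence, as functions of block $i$, $A_i$ is $\sqrt2$-Lipschitz, and $M_i$ and $Q_i$ are $\sqrt m$-Lipschitz. Let $d_i$ be the unit vector with entries $1/\sqrt m$ in block $i$. Adding $sd_i$ to $z$ adds $s$ to each of $A_i,M_i,Q_i$. Now set

$$\begin{aligned}P_i&=\min\{A_i+1,0\}+\min\{\max\{A_i-1,0\},20\},\\ E_i&=\min\{Q_i,\ 10-P_i,\ P_1-10,\dots,P_{i-1}-10\},\\ U&=2\sum_{i=1}^KP_i+\max_{1\le i\le K}E_i,\qquad W=\frac{50K-U}{4\sqrt m}.\end{aligned}$$

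Let $F(z)$ be the average of $W(z+v)$ over $v\in[-\gamma/2,\gamma/2]^{Km}$. These $v$ satisfy $\|v\|\le1/(20\sqrt m)$.

If at least $3m/4$ coordinates of block $i$ have absolute value at most $\gamma$, then the corresponding $t^i_j$ lie in $(0,1)$. So do all the order statistics that occur in $A_i$. In that case

$$A_i,M_i\in(0,1),\qquad P_i=0,\qquad Q_i=M_i.\tag{7}$$

(i) The Lipschitz constant of $U$ is at most $2\sqrt{2K}+\sqrt m\le4\sqrt m$. From $E_i\le10-P_i$ and $P_i\le20$ we get $U\le50K$, and (7) gives $U(0)\ge0$. Thus $F$ is nonnegative and $1$-Lipschitz, and $F(0)\le13K/\sqrt m$.

Each partial derivative of $F$ is an average of difference quotients of $W$ with step $\gamma$, and so it is $(2/\gamma)$-Lipschitz. There are at most $m^2$ of them, which gives the constant $2m/\gamma=20m^{5/2}$ for $\nabla F$.

The function $U$ is piecewise affine, and the constant terms of its pieces have absolute value at most $40K+30$. Hence $|W(z)-\nabla W(z)^Tz|\le30\sqrt m$ almost everywhere. Averaging adds at most $\max\|v\|\le1$ to this bound.

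(ii) It suffices to find $i$ such that $U$ increases along $d_i$ at rate at least $1$ throughout $B(z;1/2)$. On this ball each $A_l$ differs from $A_l(z)$ by less than $1$.

Suppose first that $A_i(z)\in(-\infty,-2]\cup[2,20]$ for some $i$. Then $P_i$ increases along $d_i$ at rate $1$ on the ball, and no $E_l$ decreases at a rate greater than $1$. The claim follows.

Otherwise every block has $|A_l(z)|<2$ or $A_l(z)>20$. Let $i$ be the first index with $|A_i(z)|<2$. It exists by (7), applied to the last block. On the ball we have $|P_i|\le2$, $|Q_i|\le4$, and $P_l\ge18$ for $l<i$. Consequently $E_i=Q_i$, while $E_l\le-8$ for $l\ne i$. Thus $U=2\sum_lP_l+Q_i$ on the ball, and the claim follows again.

(iii) Consider the larger cube $\|z-\bar z\|_\infty\le\gamma$. There (7) holds for all blocks $l\ge i$. For $l>i$ this gives $E_l=\min\{-10,P_1-10,\dots,P_{i-1}-10\}$. Hence $U$ depends on the blocks $i,\dots,K$ only through $M_i$.

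On this cube $|M_i-M_i(\bar z)|\le1/(10m)$. A coordinate $j$ of block $i$ that belongs to $J$ can therefore satisfy $t^i_j=M_i$ somewhere on the cube only if

$$\Bigl|\frac j{2m}-M_i(\bar z)\Bigr|\le\frac1{5m}.$$

At most one $j$ has this property. Every other such $t^i_j$ stays strictly on one side of $M_i$ on the whole cube, so it does not affect $M_i$. Averaging gives the assertion on the smaller cube. □

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let*

$$\varepsilon\le L/C,\qquad C\delta\varepsilon\le\Delta\le\delta L^2/\varepsilon,\qquad n\ge C(L/\varepsilon)^{12}.$$

*Consider a method that makes at most $n\Delta L^2/(C\delta\varepsilon^3)$ evaluations of the pair $(g,h)$. There are convex functions $g,h$ with Lipschitz constant at most $CL(L/\varepsilon)^7$ for which $f=g-h$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$, but the output is not $(\delta,\varepsilon)$-stationary.*

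*Proof.* We first work with the normalization of Lemma 4.3 and rescale at the end.

*The instances.* Put $\theta=1/(250m)$, $s(x)=(1+\theta^2\|x\|^2)^{1/2}$ and $\pi(x)=x/s(x)$. The function $s$ is convex and $\theta$-Lipschitz. The map $\pi$ is nonexpansive, and $\|\pi(x)\|<1/\theta$. For a $Km\times n$ matrix $V$ with orthonormal rows, let $f(x)=s(x)F(V\pi(x))$. With $z=V\pi(x)$,

$$\nabla f(x)=V^T\nabla F(z)+\bigl(F(z)-\nabla F(z)^Tz\bigr)\nabla s(x).$$

The last term has norm at most $1/(8\sqrt m)$. Thus $f$ is $2$-Lipschitz and nonnegative, and $f(0)\le13K/\sqrt m$. If $V\pi(x)$ satisfies the hypothesis of Lemma 4.3(ii), taking inner products with $V^Td$ gives

$$\operatorname{dist}(0,\partial^G_{1/4}f(x))\ge\frac1{8\sqrt m}.\tag{8}$$

*The components.* Let $H=20m^{5/2}$, $c_0=31\sqrt m+H/(2\theta^2)$, and

$$\Phi_0(y)=\tfrac H2\|y\|^2+c_0,\qquad\Phi_1(y)=\Phi_0(y)+F(Vy).$$

Both functions are convex. Define $h(x)=s(x)\Phi_0(\pi(x))$ and $g(x)=s(x)\Phi_1(\pi(x))$. Then $f=g-h$, and $h$ does not depend on $V$. For $\Phi\in\{\Phi_0,\Phi_1\}$ the tangent inequality gives

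$$s(x)\Phi(\pi(x))=\max_{\|y\|\le1/\theta}\Bigl[\nabla\Phi(y)^Tx+\bigl(\Phi(y)-\nabla\Phi(y)^Ty\bigr)s(x)\Bigr].$$

By Lemma 4.3(i), the coefficient of $s(x)$ lies in $[0,2c_0]$. Hence $g$ and $h$ are convex, with Lipschitz constant at most $1+H/\theta+2c_0\theta=O(m^{7/2})$.

*The answers.* Let $q=\lfloor n/4\rfloor$, and suppose that the method makes fewer than $Kmq/4$ evaluations. We fix the rows of $V$ gradually. Initially no row is fixed, and block $1$ is current.

For an evaluation point $x$, let $\bar z$ have the entry $u^T\pi(x)$ for each fixed row $u$, and $0$ elsewhere. Answer with the values $h(x)+s(x)F(\bar z)$ for $g$ and $h(x)$ for $h$. Apply Lemma 4.3(iii), with $J$ the set of unfixed rows, and *charge* $x$ to the exceptional row if there is one.

A row is fixed as soon as it has been charged $q$ times. When $m/4$ rows of the current block have been fixed, fix the rest of that block and make the next block current. Finishing a block takes at least $mq/4$ evaluations, so the last block is unfinished when the method returns its output $\hat x$. At that moment fix all remaining rows.

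Whenever a row is fixed, we choose it as a unit vector $u$ such that

- $u$ is orthogonal to the rows fixed earlier and to the points charged to this row;
- $|u^T\pi(x)|\le\gamma/2$ for every point $x$ evaluated or returned so far.

Such a vector exists if $n\ge C_1m^6$, where $C_1$ is a large absolute constant. Indeed, the first condition defines a subspace of dimension $n'\ge n-q-m^2\ge n/2$. A uniformly distributed unit vector in it satisfies $|u^Ty|>\beta\|y\|$ with probability at most $2e^{-n'\beta^2/2}$, for each fixed $y$ [3, Lemma 2.2]. Take $\beta=\gamma\theta/2=1/(5000m^{5/2})$. There are at most $nm^2$ points, and $2nm^2e^{-n\beta^2/4}<1$.

Now consider the final matrix $V$ and any evaluation point $x$. The vector $V\pi(x)$ agrees with the corresponding $\bar z$ on the rows that were fixed when $x$ was evaluated, and on the charged row. Its other entries have absolute value at most $\gamma/2$. Lemma 4.3(iii) gives $F(V\pi(x))=F(\bar z)$, so all answers were correct. Moreover, at least $3m/4$ rows of the last block were fixed after $\hat x$ was returned. Hence (8) holds at $\hat x$.

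*Scaling.* Let $m$ be the largest multiple of $4$ below $L^2/(256\varepsilon^2)$, and let $K=\lfloor\Delta\sqrt m/(26L\delta)\rfloor$. For large $C$ we have $m\ge L^2/(400\varepsilon^2)$, $n\ge C_1m^6$, and

$$1\le\Bigl\lfloor\frac{\Delta}{520\,\delta\varepsilon}\Bigr\rfloor\le K\le\frac{\Delta}{416\,\delta\varepsilon}\le m.$$

Replace $f(x)$ by $2L\delta f(x/(4\delta))$, and do the same with $g$ and $h$. The new $f$ is $L$-Lipschitz, and its gap is at most $26L\delta K/\sqrt m\le\Delta$. Its components have Lipschitz constant $O(Lm^{7/2})=O(L(L/\varepsilon)^7)$. Inequality (8) becomes

$$\operatorname{dist}(0,\partial^G_\delta f(\hat x))\ge\frac{L}{16\sqrt m}>\varepsilon.$$

Finally, $Kmq/4>n\Delta L^2/(C\delta\varepsilon^3)$ for large $C$. □

For the class in Theorem 4.4, the logarithm in Theorem 3.6 is $O(\log n)$. The upper and lower bounds therefore agree up to this factor.

## 5 Conclusions

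We have replaced the prescribed path of the discrete gradient by a sequence of shifted bisections. For differences of convex or weakly convex functions with separately evaluated components, this turns the asymptotic convergence theorem of LDGBM into a deterministic evaluation bound that is nearly linear in the dimension, while keeping limited memory. The bound is optimal among deterministic methods up to a factor $O(\log n)$ in the range of Theorem 4.4. Without the component values, the deterministic worst-case cost on DC functions is exponential.

The analysis assumes exact function values. As in the original discrete gradient, the steps decrease geometrically with the coordinate index, here down to $2^{-(2n+1)p}\zeta$, so a literal implementation needs extended precision. We have not tested the method numerically. Whether a nearly linear deterministic bound is possible with values of moderate precision remains open.
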